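# Throughput Superadditivity at the Stackelberg Equilibrium of RF-Powered Backscatter Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the interference-pricing game of Wang, Hoang, Niyato, Wang and Kim, in which $K$ transmitters divide their time between harvest-then-transmit (HTT) and ambient backscatter. In their simulations, the equilibrium throughput $R^H$ of the hybrid scheme exceeds the sum of the HTT-only and backscatter-only throughputs $R^T$ and $R^B$. We ask how large this excess can be. We answer sharply for fixed sensing parameters, zero circuit power and no data delivered during collisions.

With equal transmission efficiencies, $R^H\le R^T+R^B+C_*\sqrt{R^TR^B}$, and the constant $C_*\approx1.229$ is optimal. A backscatter mode that nobody uses can add about $1.595\sqrt K$ times its stand-alone throughput. If the backscatter rates are also equal, the hybrid scheme can exceed the sum by about $18.3\%$ or fall below HTT alone by about $8.2\%$, and by no more. For unequal efficiencies we find the exact worst-case gain for every $K$ and, under a common backscatter rate, the exact worst-case loss for every $K\ge2$. Both factors are linear in $K$. A linear upper bound on the gain remains valid with circuit power, decoding under interference and strategic sensing.

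## I. Introduction

An RF-powered secondary transmitter (ST) can use a busy primary channel in two ways. It can store the incident energy for later active transmission, or it can send data at once by reflecting the primary signal [2]. The two uses compete for the same time. A central scheduler therefore never obtains more from the two modes together than the sum of what they deliver separately.

Wang et al. [1] replaced the scheduler by a secondary gateway (SG) that charges the STs for interference and maximizes its revenue. They reported two findings from simulations. First, the hybrid scheme outperformed each single-mode scheme in every case. Second, it could outperform their *sum*. We call the second effect *superadditivity*. They explained it informally by a threat: the STs can retreat to the free backscatter mode, so the SG moderates its price.

We ask what this threat is worth. All STs share one backscatter slot, so at most one ST's worth of demand can leave the market. One might therefore expect the threat to be worth a constant multiple of the backscatter throughput. We show that it can be worth an unbounded multiple, and that its value can also be negative.

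### A. Related Work

*1) Hybrid Backscatter Networks:* Centralized time allocation is studied in [3] for HTT networks and in [4], [5] for hybrid cognitive radios. See [6] for a survey and [7] for a later energy-trading model. The closest work is [1], to which we owe the game, the observation and the threat interpretation. We know of no earlier proof that equilibrium superadditivity occurs in this game, and of no bound on it.

*2) Monopoly Pricing with an Outside Option:* Revenue-maximizing pricing for Shannon-rate users without an outside option is well understood, e.g., [8]. We claim no novelty for that benchmark. Gelman and Salop [9] study when an incumbent undercuts or accommodates a small rival. Ma and Misra [10] show that a public option can benefit consumers. Mekonnen [11] shows that a free option of limited capacity can also reduce welfare. His buyers form a continuum with unit demands and random rationing, and the equilibrium varies continuously. Here the whole slot changes hands at one price.

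Our square root comes from a familiar principle: near a monopolist's optimum, second-order profit changes have first-order welfare effects [12], [13]. Our constructions with separated, nearly equal revenue peaks follow an idea used to compare uniform and discriminatory pricing [14], [15]. These works do not give the inequalities or constants below.

### B. Contributions and Paper Organization

Theorems 1–3 concern the *basic model*, which has fixed sensing, zero circuit power and no data delivered during collisions.

- Theorem 1 gives the sharp square-root law for equal efficiencies, with arbitrary channels and backscatter rates.
- Theorem 2 gives the exact extreme ratios when the backscatter rates are also equal. In particular, the hybrid scheme does not always beat HTT alone.
- Theorem 3 gives exact worst-case factors for unequal efficiencies, assuming a common backscatter rate for the loss.

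Theorem 4 states which conclusions we can prove beyond the basic model.

Section II sets up the game, and Section III describes its equilibria. Section IV presents the bounds. Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Transmission Based on Harvesting and Backscattering

We measure time as a fraction of the frame that remains after sensing. ST $k$ backscatters for time $b_k$, harvests for time $1-b_k$ and transmits actively for time $t_k$. A schedule satisfies
$$b_k,t_k\ge0,\qquad \sum_k b_k\le1,\qquad \sum_k t_k\le 1 .$$
In the *general model*, the expected throughput of ST $k$ is
$$u_k=r_kb_k+t_kF_k\!\left(\frac{\gamma_k(1-b_k)}{t_k}-c_k\right),\qquad F_k(z)=a_k\ln(1+z)+a_k'\ln(1+\eta_kz). \tag{1}$$
The argument of $F_k$ must be nonnegative. The second term of $u_k$, called the *active throughput*, is zero when $t_k=0$.

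In the notation of [1], with $\bar T=T-\tau^s$, the parameters are
$$r_k=\bar Tp_1p^d\bar r^b_k,\qquad \gamma_k=\frac{p_1p^d\delta h_kh_k^{\rm PT}P_{\rm PT}}{\sigma_k^2},\qquad c_k=\frac{h_kP^c}{\sigma_k^2},\qquad \eta_k=\frac{\sigma_k^2}{\sigma_k^2+h^{\rm PT}P_{\rm PT}},$$
$$a_k=\frac{\bar Tp_0(1-p^f)\kappa_kW}{\ln 2},\qquad a_k'=\frac{\bar Tp_1(1-p^d)\kappa_kW}{\ln2}.$$
Thus $r_k\ge0$ is the backscatter rate, $\gamma_k>0$ the harvestable energy and $c_k\ge0$ the circuit power. The coefficient $a_k>0$ is proportional to the transmission efficiency $\kappa_k$. The term with $a_k'\ge0$ and $\eta_k\in(0,1]$ counts data delivered during collisions. We depart from [1] in two details: we deduct circuit power only once, and we use its supply constraint (7c) rather than the variant (9c).

The *basic model* fixes the sensing parameters $(\tau^s,\epsilon)$ and sets $c_k=a'_k=0$. We use it until Section IV-C.

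### B. Stackelberg Game Formulation

The interference price $\alpha$ of [1] amounts to a price $q=\alpha p_1(1-p^d)\bar T/\nu$ per unit of active time.

**Definition 1.** A *response* to $q>0$ is a schedule maximizing the total payoff $\sum_k(u_k-qt_k)$. A *Stackelberg equilibrium* (SE) is a price and a response that maximize the revenue $q\sum_kt_k$. A response or SE is *saturated* if $\sum_kt_k=1$.

Responses are the potential-maximizing follower equilibria used in [1, Lemmas 3 and 4]. Despite [1, Theorem 3], they need not be unique, since two identical STs that prefer backscatter can split the slot arbitrarily. An SE exists because the response map has a closed graph and the revenue vanishes as $q\to0$ or $q\to\infty$.

Let $q^H,\Pi^H,R^H$ be the price, revenue and total throughput at a hybrid SE. Let $q^T,\Pi^T,R^T$ be their HTT-only counterparts, obtained by imposing $b=0$. The backscatter-only throughput is $R^B=\max_kr_k$. Unless stated otherwise, our bounds hold for every choice of the two equilibria.

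## III. Analysis of the Stackelberg Game

### A. Analysis of a Single Link

For a signal-to-noise ratio (SNR) $x>0$, define
$$y=\frac1{1+x},\quad v=1-y,\quad g=\frac{\ln(1+x)}x,\quad m=g-y,\quad P=xm,\quad \beta=\frac P{v^2}=\sum_{n\ge0}\frac{v^n}{n+2}.$$
Direct calculation gives
$$m=vy\beta,\qquad xg'=-m,\qquad xP'=v^2,\qquad xm'=m(1/\beta-1). \tag{2}$$
Hence $g$ decreases from $1$ to $0$, and $P$ increases from $0$ to $\infty$. The function $m$ vanishes at both ends. It increases up to the unique point $x_*$ with $\beta(x_*)=1$ and decreases afterwards. We mark values at $x_*$ by a star:
$$x_*\approx2.16258,\qquad y_*\approx0.316197,\qquad m_*=v_*y_*\approx0.216217,\qquad g_*=1-v_*^2\approx0.532414 .$$

**Lemma 1.** *The following properties hold.*

- **P1:** *$y/m=\chi(\beta)$ for a decreasing convex function $\chi$. In particular, $y/m$ and $g/m$ decrease in $x$.*
- **P2:** *$m\ge y_*v$ for $x\le x_*$.*
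- **P3:** *For $x\le x_*$, $m$ is a concave function of $g$, and*
$$m_*-m\ge \tfrac12N_*(g-g_*)^2,\qquad N_*=(2v_*-1)/m_* .$$
*The ratio of the two sides tends to $1$ as $x\uparrow x_*$.*

*Proof:* See Appendix A. ∎

### B. Analysis of the Equilibria

Put $w_k=a_k\gamma_k$, which we call the *weight* of ST $k$. Define $x_k(q)$ by $a_kP(x_k)=q$, and set
$$d_k(q)=\gamma_k/x_k,\qquad s_k(q)=w_ky(x_k).$$
By concavity and homogeneity, for $t,h\ge0$,
$$a_kt\ln(1+\gamma_kh/t)-qt\le h\,s_k(q),\quad\text{with equality iff } t=h\,d_k(q). \tag{3}$$
Thus an unconstrained ST that does not backscatter demands $d_k$, pays $w_km(x_k)$, delivers $w_kg(x_k)$ and keeps $s_k$. Also $s_k'=-d_k$ and $-qd_k'/d_k=\beta(x_k)$.

Let $\mathcal B(q)$ be the set of maximizers of $\sum_kb_k(r_k-s_k(q))$ over the simplex $\{b\ge0,\ \sum_k b_k\le1\}$. Put $D(q,b)=\sum_k(1-b_k)d_k(q)$.

**Lemma 2.**

1. *For $q>0$ and $b\in\mathcal B(q)$, some response has total active time $\min\{1,D(q,b)\}$. Hence $\Pi^H\ge q\min\{1,D(q,b)\}$.*
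2. *At every SE, $b\in\mathcal B(q)$ and $t_k=(1-b_k)d_k(q)$. Consequently,*
$$R^H=\sum_k\big[(1-b_k)w_kg(x_k)+b_kr_k\big]=\Pi^H+\sum_ks_k+\max_k(r_k-s_k)^+. \tag{4}$$
3. *We have $\Pi^H\le\Pi^T$. If the HTT-only SE is saturated, or if $q^H\ge q^T$, then $R^H\le R^T+R^B$. If the hybrid SE is saturated, then $R^H\ge R^T$.*

*Parts 1 and 2 also cover the HTT-only game, which is the case $r_k\equiv0$.*

*Proof:* Drop the constraint $\sum t_k\le1$. By (3), the payoff maximizers are then exactly the schedules described in part 2. Such a maximizer is a response if it is feasible. If it is not, move from any response toward it until $\sum t_k=1$. By concavity the payoff does not fall. This proves part 1.

At an SE, let $\lambda\ge0$ be a Lagrange multiplier for $\sum t_k\le1$. If $\lambda>0$, the schedule is saturated and is also a response to $q+\lambda$, which earns more. So $\lambda=0$, proving part 2.

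Part 1 gives $\Pi^T\ge q^H\min\{1,D(q^H,0)\}\ge\Pi^H$. Throughput equals payoff plus $q\sum t_k$, so a saturated response maximizes throughput within its scheme. Every HTT-only schedule is a hybrid schedule, and setting $b=0$ in a hybrid schedule loses at most $R^B$. This proves both claims about saturation. The case $q^H\ge q^T$ follows from (4), since $g$ decreases. ∎

The revenue $\Pi^H$ is zero only if $K=1$ and $r_1\ge w_1$. Then $R^H=R^B\ge R^T$ and all our bounds hold trivially, so we exclude this case. Let $e_0=0,e_1,\dots,e_K$ be the vertices of the simplex, and put $r_0=0$.

**Lemma 3.** *At an unsaturated hybrid SE $(q,b)$, there is an index $j$ such that $e_j\in\mathcal B(q)$, $D(q,e_j)=D(q,b)$, and*
$$R^H\ge (g_*/m_*)\,\Pi^H+r_j .$$
*In particular, an unsaturated HTT-only SE satisfies $R^T\ge(g_*/m_*)\Pi^T$.*

*Proof:* Choose $q_n\uparrow q$ and a fixed $j$ with $e_j\in\mathcal B(q_n)$ for all $n$. By continuity, $e_j\in\mathcal B(q)$. Adding the optimality inequalities for the unconstrained maximizers at $q_n$ and $q$ gives $D(q_n,e_j)\ge D(q,b)$. Lemma 2 gives
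$$q_n\min\{1,D(q_n,e_j)\}\le qD(q,b).$$
Since $D(q,b)<1$, taking limits yields $D(q,e_j)=D(q,b)$.

The last display now shows that $q'D(q',e_j)$ has a nonnegative derivative at $q'=q$. That is, $\sum_{k\ne j}d_k(1-\beta(x_k))\ge0$. By **P1** and Jensen's inequality,
$$\frac{\sum_{k\ne j}s_k}{\Pi^H}=\sum_{k\ne j}\frac{d_k}{D(q,e_j)}\,\chi(\beta(x_k))\ge\chi(1)=\frac{y_*}{m_*}.$$
Finally, (4) reads $R^H=\Pi^H+\sum_{k\ne j}s_k+r_j$, and $m_*+y_*=g_*$. ∎

## IV. Bounds on the Equilibrium Throughput

### A. Equal Transmission Efficiencies

Suppose that all $a_k$ are equal, as in the simulations of [1]. Rescale throughput so that $a_k=1$, and put $\Gamma=\sum_k\gamma_k$. All STs then use the same SNR $x$, where $q=P(x)$. The HTT-only gateway maximizes $\Gamma m(x)$ subject to $x\ge\Gamma$. Hence
$$x^T=\max\{x_*,\Gamma\},\qquad \Pi^T=\Gamma m(x^T),\qquad R^T=\Gamma g(x^T). \tag{5}$$
This SE is saturated exactly when $\Gamma\ge x_*$.

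**Theorem 1 (Square-root law).** *In the basic model with equal efficiencies, for all $K$, $\gamma_k$ and $r_k$,*
$$R^H\le R^T+R^B+C_*\sqrt{R^TR^B},\qquad C_*=\sqrt{\frac{2x_*^2}{(x_*-1)(2x_*+1)}}\approx1.229. \tag{6}$$
*The constant is optimal. It is approached as $K\to\infty$ by networks of identical STs in which nobody backscatters at the SE and*
$$R^H-R^T=(C_1+o(1))\sqrt K\,R^B,\qquad C_1=\sqrt{\frac{2v_*^2}{2v_*-1}}\approx1.595. \tag{7}$$

*Proof:* By Lemma 2, we may assume that $\Gamma<x_*$ and that the hybrid SNR satisfies $x<x_*$. Then $R^T=\Gamma g_*$.

Consider the alternative price $P_*$, at which total demand is below $1$. At this price, $b_k>0$ requires $\gamma_ky_*\le r_k$. The energy lost to backscatter is therefore $\sum_k b_k\gamma_k\le R^B/y_*$. It follows that
$$\Gamma m(x)\ge\Pi^H\ge(\Gamma-R^B/y_*)\,m_* .$$
Combining this with **P3** gives
$$\Gamma^2(g(x)-g_*)^2\le\frac{2m_*}{N_*y_*g_*}\,R^TR^B .$$
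The coefficient equals $2v_*^2/[(2v_*-1)(1+v_*)]=C_*^2$. Since $R^H\le\Gamma g(x)+R^B$ by (4), we obtain (6).

For optimality, choose $\xi$, $\Gamma$ and $K$ identical STs such that
$$\xi<x_*,\qquad m(\xi)>(1-1/K)m_*,\qquad \Gamma\le\xi,\qquad r_k=\Gamma y(\xi)/K. \tag{8}$$
At any $x>\xi$ the backscatter slot is full, so the revenue is at most $(1-1/K)\Gamma m_*<\Gamma m(\xi)$. Among $x\le\xi$, the revenue is largest at $x=\xi$ with $b=0$. Thus nobody backscatters, and $R^H=\Gamma g(\xi)$.

Now take $m(\xi)=(1-\frac1{K+1})m_*$. By **P3**, $g(\xi)-g_*\sim\sqrt{2m_*/(N_*K)}$. Also $R^B\sim\Gamma y_*/K$ and $R^T=\Gamma g_*$. These give (7) and $(R^H-R^T-R^B)/\sqrt{R^TR^B}\to C_*$. ∎

To avoid losing a share $1/K$ of its revenue, the SG accepts a price cut of order $1/\sqrt K$. Because the price is uniform, all $K$ STs receive that cut. The STs' indifference at $\xi$ is inessential: slightly lower prices make $b=0$ strictly optimal and earn almost as much.

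The simulations of [1] also use a common backscatter rate. For this case define
$$S_*=\max_{0<x\le x_*}\frac{g}{g_*+(1-m/m_*)\,y},\qquad L_*=1-\max_{0<x\le x_*}\Big(1-\frac P{P_*}\Big)\Big(1-\frac y{g_*}\Big).$$
Numerical evaluation gives $S_*\approx1.183$ and $L_*\approx0.918$.

**Theorem 2.** *In the basic model with equal efficiencies and a common backscatter rate,*
$$L_*R^T\le R^H\le S_*(R^T+R^B).$$
*Both constants are optimal, already for $K=2$. Among networks of identical STs, superadditivity can occur if and only if $K\ge3$.*

*Proof:* See Appendix B. ∎

The loss has a simple cause. An ST leaves for backscatter as soon as the backscatter rate exceeds its HTT *payoff*, although its HTT *throughput* may be larger still.

### B. Unequal Transmission Efficiencies

With unequal efficiencies, the revenue can have several peaks. A very weak backscatter mode can then decide which peak wins. Let $\Delta=\max_k a_k/\min_k a_k$.

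**Theorem 3.** *Consider the basic model.*

*(a) For arbitrary backscatter rates,*
$$R^H\le\frac{\Lambda}{g_*}R^T+R^B,\qquad \Lambda=\min\{K-1+g_*,\;1+m_*\ln\Delta\}.$$
*The factor $(K-1+g_*)/g_*$ is optimal for each $K$ when $\Delta$ is unrestricted. The coefficient $m_*/g_*$ of $\ln\Delta$ is optimal as $\Delta\to\infty$ when $K$ is unrestricted.*

*(b) Suppose that $K\ge2$ and the backscatter rate is common. Let $R^T$ be the smallest throughput of an HTT-only SE. Then*
$$R^H\ge\frac{g_*}{K-1+m_*}\,R^T,$$
*and the factor is optimal for each $K\ge2$.*

*All three extremes are approached with a common backscatter rate and $R^B/R^T\to0$.*

*Proof:* See Appendix C. ∎

In particular, one ST is never superadditive, and no bound of the form (6) holds for unrestricted efficiencies. A gain linear in $K$ requires a spread $\Delta$ exponential in $K$.

### C. Strategic Sensing and the General Model

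Under *strategic sensing*, the SG also chooses $(\tau^s,\epsilon)$, separately for each scheme. In the backscatter-only scheme it earns nothing, so we define $R^B$ using the admissible sensing choice with the greatest throughput.

**Theorem 4.**

*(a) Let $c_k=a_k'=0$ and let sensing be strategic. If the HTT-only SE is unsaturated, the upper bounds on $R^H$ in Theorems 1–3 remain valid, under their respective assumptions on efficiencies and rates.*

*(b) Fix the sensing parameters and any link parameters $(a,a',\eta,c)$ in (1). There is $C>0$ with the following property. For all large $K$, some common $\gamma,r>0$ give a network of $K$ identical STs in which nobody backscatters at an SE and $R^H-R^T\ge C\sqrt K\,R^B$.*

*(c) In the general model, with fixed or strategic sensing, $R^H\le77KR^T+R^B$.*

*Proof:* See Appendix D. ∎

We have not optimized the constant in (c), and we do not determine sharp constants for the general model.

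## V. Numerical Results

Table I lists four basic-model networks with $a_k=1$ and a common rate $r=R^B$. The entries are evaluated from the equilibrium formulas.

**Table I: Equilibrium Throughputs**

| $K$ | $\gamma_k$ | $R^B$ | $R^T$ | $R^H$ | $(R^H-R^T)/R^B$ | Backscatter used |
|---|---|---|---|---|---|---|
| $9$ | $0.1$ | $0.05$ | $0.4792$ | $0.6238$ | $2.89$ | no |
| $100$ | $0.01$ | $1/275$ | $0.5324$ | $0.5781$ | $12.6$ | no |
| $10^4$ | $10^{-4}$ | $3.2\times10^{-5}$ | $0.5324$ | $0.5362$ | $118$ | no |
| $2$ | $0.5,\ 1.5$ | $0.2$ | $1.0648$ | $0.9986$ | $-0.33$ | yes |

The first three rows satisfy (8) with $\xi=1$, $1.75$ and $2.125$. The first has $R^H/(R^T+R^B)\approx1.179$, close to $S_*$.

In the last row, a price low enough to retain the weaker ST earns at most $P(1.5)\approx0.316$. Letting that ST leave earns $1.5m_*\approx0.324$. The SG lets it leave, and throughput falls by $6.2\%$.

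## VI. Conclusion

In the basic model, superadditivity requires a price cut, and we have determined how much it can deliver. With equal efficiencies, the excess is at most $C_*$ times the geometric mean of the single-mode throughputs. With unequal efficiencies, both gains and losses can be linear in $K$.

These are worst-case results for a fully informed gateway. The $\sqrt K$ gain uses a narrow range of backscatter rates, and the extremal networks of Theorem 3 are finely tuned. We leave open the typical gain under random channels, and the sharp constants with circuit power.

## Appendix A: Proof of Lemma 1

The series for $\beta$ shows that it is increasing and convex in $v$. Its inverse $v(\beta)$ is therefore increasing and concave. By (2), $y/m=1/(\beta\,v(\beta))$. This is a product of two positive, decreasing, convex functions, which proves **P1**.

Next,
$$\frac mv=(1-v)\beta=\frac12-\sum_{n\ge1}\frac{v^n}{(n+1)(n+2)}$$
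decreases in $v$ and equals $y_*$ at $x_*$. This proves **P2**.

For **P3**, let subscripts $v$ denote derivatives in $v$. Equation (2) and $xv'=vy$ give
$$\frac{dm}{dg}=1-\frac1\beta,\qquad \frac{dv}{dg}=-\frac1\beta,\qquad -\frac{d^2m}{dg^2}=\frac{\beta_v}{\beta^3}=:N>0 .$$
The identity $v\beta_v+2\beta=1/(1-v)$ gives $N(x_*)=N_*$. Since $dm/dg=0$ at $x_*$, Taylor's theorem yields **P3** once we show that $N$ decreases on $(0,x_*]$.

Put $I_j(x)=\int_0^xz^j(1+z)^{-2}dz$. Differentiate $\beta=\int_0^1\frac{u\,du}{1-uv}$ in $v$, and substitute $z=uv/(1-uv)$. This gives
$$\beta=I_1/v^2,\qquad \beta_v=I_2/v^3,\qquad \beta_{vv}=2I_3/v^4 .$$
Hence $N_v$ has the sign of $-J$, where $J=3I_2^2-2I_1I_3$. Differentiating in $x$,
$$J'=\frac{2xH}{(1+x)^2},\qquad H=3xI_2-I_3-x^2I_1,$$
$$H'=3I_2-2xI_1+\frac{x^3}{(1+x)^2},\qquad H''=2v^2(2-v-\beta).$$
On $(0,x_*]$ we have $v<1$ and $\beta\le1$, so $H''>0$. Since $H'(0)=H(0)=J(0)=0$, it follows that $J>0$ there. ∎

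## Appendix B: Proof of Theorem 2

Put $\rho=\min_k\gamma_k/\Gamma$, $E_0=(1-\rho)\Gamma$ and $E=\sum_k(1-b_k)\gamma_k$. The case $r=0$ is trivial. If $0<r<\rho\Gamma$, define $\xi$ by $r=\rho\Gamma y(\xi)$. Otherwise put $\xi=0$.

Only STs with the smallest $\gamma_k$ can backscatter. The set $\mathcal B$ gives $E=\Gamma$ for $x<\xi$, $E=E_0$ for $x>\xi$, and any $E\in[E_0,\Gamma]$ for $x=\xi$. By Lemma 2, an SE maximizes $Em(x)$ over these pairs subject to $E\le x$.

*1) Upper bound:* Suppose that $R^H>R^T+R^B$. Lemma 2 gives $\Gamma<x_*$ and $x<x_*$. Then $x=\xi$, since otherwise a slightly larger $x$ earns more. Comparing with $x_*$ gives $\Gamma m(\xi)\ge E_0m_*$. Also $R^H=Eg(\xi)+(\Gamma-E)y(\xi)\le\Gamma g(\xi)$. Therefore
$$\frac{R^H}{R^T+R^B}\le\frac{g(\xi)}{g_*+\rho\,y(\xi)},\qquad \rho\ge1-\frac{m(\xi)}{m_*}, \tag{9}$$
which proves the upper bound.

The trapezoid inequality for $\int_0^x(1+z)^{-1}dz$ gives $g\le(1+y)/2$. Since $g_*>1/2$, the quotient $g/(g_*+\rho y)$ is below $1$ whenever $\rho\ge1/2$.

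Evaluating at $x=1$ shows that $S_*>1$. A maximizer $\xi$ in its definition therefore satisfies $0<1-m(\xi)/m_*<1/2$. Take $\rho<1/2$ slightly above this value, $\Gamma\le\xi$, energies $\rho\Gamma$ and $(1-\rho)\Gamma$, and $r=\rho\Gamma y(\xi)$. The SE has $x=\xi$ and $E=\Gamma$, so the ratio approaches $S_*$.

*2) Identical STs:* If $K\le2$, then $\rho\ge1/2$, and (9) excludes superadditivity. For $K\ge3$, choose $\xi\ge1/2$ with
$$g(\xi)-g_*=\frac3K\big(g(\tfrac12)-g_*\big).$$
We have $m(\frac12)>0.1442>\frac23m_*$. Concavity in **P3** gives $m_*-m(\xi)\le\frac3K(m_*-m(\frac12))<m_*/K$, so the construction (8) applies. It is superadditive because $K(g(\xi)-g_*)>0.83>y(\xi)$.

*3) Lower bound:* By Lemma 2, assume that $E<x$. Then $x\le x_*$, since otherwise a slightly smaller $x$ earns more. If $E=\Gamma$, then $R^H\ge\Gamma g_*\ge R^T$.

If $E<\Gamma$, then $x\ne\xi$, since otherwise $E$ could be increased. Hence $x>\xi$ and $E=E_0$, and optimality forces $x=x_*$. Thus
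$$R^H\ge E_0g_*+(\Gamma-E_0)y(\xi).$$
For $\xi=0$ this is at least $\Gamma g_*\ge R^T$. For $\xi>0$, put $\Gamma'=\min\{\Gamma,x_*\}$. Comparing with the price $P(\xi)$ gives
$$E_0m_*\ge P(\xi)\min\{1,\Gamma/\xi\}\ge P(\xi)\,\Gamma'/x_* .$$
So $P(\xi)/P_*\le E_0/\Gamma'\le1$, and
$$R^H\ge\Gamma'g_*\Big[1-\Big(1-\frac{E_0}{\Gamma'}\Big)\Big(1-\frac{y(\xi)}{g_*}\Big)\Big]+(\Gamma-\Gamma')y_*\ge L_*\big[\Gamma'g_*+(\Gamma-\Gamma')y_*\big].$$
The last bracket is at least $R^T$, by (5) and the concavity of $\ln(1+\Gamma)$.

For optimality, let $\xi$ maximize $\ell=(1-P/P_*)(1-y/g_*)$ on $(0,x_*]$. Both factors are concave in $v$, so $\ell$ is log-concave in $v$ where it is positive. Since $0<\ell(1.2)<0.071$ and $\ell(1.4)>0.081$, we have $\xi>1.2$. Hence $1-P(\xi)/P_*<0.49$.

Take $\rho$ slightly below $1-P(\xi)/P_*$, $\Gamma=x_*$, energies $\rho\Gamma$ and $(1-\rho)\Gamma$, and $r=\rho\Gamma y(\xi)$. Every $x\le\xi$ earns at most $P(\xi)<E_0m_*$, so the SE has $x=x_*$. Then $R^H/R^T=1-\rho(1-y(\xi)/g_*)$, which approaches $L_*$. ∎

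## Appendix C: Proof of Theorem 3

*1) The bound in (a):* Put $\omega=\Pi^T/m_*$. We prove that
$$R^H\le\Lambda\omega+R^B. \tag{10}$$
The bound then follows from Lemma 3 if the HTT-only SE is unsaturated. If it is saturated, the bound follows from Lemma 2, since $\Lambda\ge g_*$.

*The term $K-1+g_*$.* If $\gamma_k\ge x_*$, the price $a_kP(\gamma_k)$ shows that $\Pi^T\ge w_km(\gamma_k)$. By **P1**, the active throughput of ST $k$ is then at most $w_kg(\gamma_k)\le g_*\omega$.

If $\gamma_k<x_*$, the price $a_kP_*$ shows that $w_k\le\omega$. The active throughput is then at most $\omega$, and at most $g_*\omega$ if $x_k(q^H)\ge x_*$.

Summing proves the claim unless every $k$ has $\gamma_k<x_*$ and $x_k(q^H)<x_*$. In that case some $r_k\ge s_k(q^H)$, since otherwise a slightly higher price earns more. Let $j$ maximize $r_k-s_k$. By (4),
$$R^H=\Pi^H+\sum_{k\ne j}s_k+r_j\le(m_*+K-1)\omega+R^B,$$
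which suffices because $m_*<g_*$.

*The term $1+m_*\ln\Delta$.* Let $V(q)$ be the optimal HTT-only total payoff at price $q\ge0$. Then $R^H\le V(0)+R^B$. The function $V$ is convex and Lipschitz, and Lemma 2 gives
$$-V'(q)=\min\{1,D(q,0)\}\le\Pi^T/q\quad\text{almost everywhere.}$$
Put $q_0=P_*\min_ka_k$ and $q_1=\Delta q_0$. Every $x_k$ is at most $x_*$ at $q_0$ and at least $x_*$ at $q_1$.

If $D(q_1,0)>1$, some higher price has $D=1$. Its response maximizes throughput, so **P1** gives $V(0)\le g_*\omega$. Otherwise we claim that
$$V(q_1)\le y_*\omega,\qquad V(q_0)-V(q_1)\le m_*\omega\ln\Delta,\qquad V(0)-V(q_0)\le v_*\omega .$$
The first inequality follows from **P1**, and the second by integration. For the third, if $D(q_0,0)\ge1$, the difference is at most $q_0\le\Pi^T\le v_*\omega$. If $D(q_0,0)<1$, then **P2** bounds it by
$$\int_0^{q_0}D(q,0)\,dq=\sum_kw_kv(x_k(q_0))\le\Pi^T/y_*=v_*\omega.$$
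Adding the three inequalities proves (10).

*2) Optimality in (a):* For $K=1$, let $r\to0$. Now let $K\ge2$, and put $\varphi(z)=m(P^{-1}(z))$. An ST that does not backscatter pays $w_k\varphi(q/a_k)$. The function $\varphi$ is unimodal, with maximum $m_*$ at $P_*$. Since $s_k'=-d_k$, we have $\int_0^\infty\varphi(z)\,dz/z=1$.

At SNR $P^{-1}(z)$, the quantities $m$, $1-g$ and $1-y$ are $O(\sqrt z)$ as $z\to0$. The quantities $m$, $g$ and $y$ decay exponentially as $z\to\infty$. Rescaling throughput rescales all $a_k$, so large $a_k$ are permitted.

Fix a small $\zeta>0$ and let $n\to\infty$. The network consists of:

- a low ST with $a=n$ and weight $1$;
- a middle group with $a_k\in[n^2,n^2\Delta_0]$ and total weight $\Omega=o(n^{1/4})$, whose total payment is at most $(1-\zeta)m_*+o(1)$ at every price;
- a high ST with $a=n^3\Delta_0$ and weight $\hat w$ close to $1$.

Let $J_-=(0,n^{3/2}]$ and $J_+=[n^{5/2}\Delta_0,\infty)$. Up to a uniform $o(1)$, only the low ST pays on $J_-$ and only the high ST pays on $J_+$. Between these intervals, the total payment is at most $(1-\zeta)m_*+o(1)$. The total payment is always below $1$, and it is $o(1)$ for $q\le1$. Hence the constraint $\sum t_k\le1$ plays no role.

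By continuity, some $\hat w=1+o(1)$ makes the HTT-only revenue maxima on $J_-$ and $J_+$ equal. Their common value is $m_*+o(1)$. Any price earning $m_*+o(1)$ satisfies $q/n\to P_*$ or $q/(n^3\Delta_0)\to P_*$.

Fix a common rate $r\in(0,\zeta)$, smaller than $y_*/2$ and than half of each middle weight. At a maximizer in $J_-$, every $s_k$ exceeds $r$, so the hybrid revenue is unchanged. On $J_+$, the low ST has $s_k<r$, so the backscatter slot is full. The hybrid revenue there is at most the total payment minus the smallest individual payment. This continuous function vanishes at infinity, so its maximum is strictly below the common value.

Now increase $\hat w$ by a sufficiently small amount. The maximum on $J_+$ rises at rate $m_*+o(1)$, and that on $J_-$ at rate $o(1)$. Every HTT-only SE then lies in $J_+$, while every hybrid SE still lies in $J_-$. Consequently,
$$R^T=g_*+o(1),\qquad R^H=g_*+\Omega+1+o(1).$$

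For fixed $K$, use $K-2$ middle STs of weight $1-\zeta$, with $a_k=n^2,\dots,n^{K-1}$ and $\Delta_0=\max\{1,n^{K-3}\}$. At any price, all but one of them pay $o(1)$. Letting $\zeta\to0$ gives $(R^H-R^B)/R^T\to(K-1+g_*)/g_*$.

For the dependence on $\Delta$, put $M=\lfloor n^{1/5}\rfloor$ and $\Delta_0=\exp(M\zeta)$. Use middle STs with $a=n^2\exp(i\zeta)$ for $0\le i\le M$, each of weight $(1-\zeta)m_*/(1/\zeta+m_*)$. Unimodality gives $\sum_i\varphi(z\exp(-i\zeta))\le1/\zeta+m_*$, so the payment condition holds. Here $\ln\Delta=M\zeta+2\ln n$, and
$$\frac{\Omega}{\ln\Delta}\to\frac{(1-\zeta)m_*}{1+\zeta m_*}.$$
Letting $\zeta\to0$ proves the claim.

*3) The bound in (b):* Assume that $R^H<R^T$, so the hybrid SE is unsaturated. Now put $\omega=\Pi^H/m_*$.

Some ST $i$ has $s_i(q^T)<r$. Otherwise $0\in\mathcal B(q^T)$, so $\Pi^H=\Pi^T\ge q^H\min\{1,D(q^H,0)\}$. This forces $b=0$ and makes the hybrid SE an HTT-only SE, contrary to the minimality of $R^T$.

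The index $j$ in Lemma 3 is nonzero. Otherwise $s_i(q^H)\ge r$, so $q^H<q^T$ and $R^H=\sum_kw_kg(x_k(q^H))>R^T$. Therefore
$$R^H\ge g_*\omega+r. \tag{11}$$

If $s_k(q)\ge r$, some $b\in\mathcal B(q)$ has $b_k=0$. Thus Lemma 2 gives
$$s_k(q)\ge r\quad\Longrightarrow\quad\Pi^H\ge q\min\{1,d_k(q)\}. \tag{12}$$
Let $U_k=w_kg(x_k(q^T))\le w_k$, and note that $d_k(q^T)\le1$. There are three cases.

- *Case $s_k(q^T)\le r$.* If $w_k\le r$, then $U_k\le r$. Otherwise choose $q\le q^T$ with $s_k(q)=r$. By (3) and (12), $U_k\le qd_k(q^T)+r\le m_*\omega+r$.
- *Case $s_k(q^T)>r$ and $x_k(q^T)\ge x_*$.* By (12) and **P1**, $U_k\le g_*\omega$.
- *Case $s_k(q^T)>r$ and $x_k(q^T)<x_*$.* Raise the price until $x_k=x_*$ or $s_k=r$, whichever comes first. There, (12) gives $w_km(x_k)\le\Pi^H$. In the first event, $w_k\le\omega$. In the second, **P2** gives $w_k-r=w_kv(x_k)\le\Pi^H/y_*\le\omega$.

Hence $U_k\le\omega+r$ for every $k$, and $U_i\le m_*\omega+r$. Summing gives $R^T\le(K-1+m_*)\omega+Kr$. For $K\ge2$ we have $Kg_*\le K-1+m_*$, so (11) completes the proof.

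*4) Optimality in (b):* Fix $\zeta\in(0,1/2)$ and put $r=\zeta y_*$. Choose $\gamma_1$ so large that $a_1=m_*/P(\gamma_1)$ satisfies $a_1<r<a_1\gamma_1$. At the price $m_*$ we have $d_1=1$ and $s_1<a_1<r$. Hence $s_1(\hat q)=r$ for some $\hat q<m_*$. Fix weights
$$\max\{1-\zeta,\ \hat q/m_*\}<w_2<\dots<w_K<1,$$
put $a_k=n^k$ for $k\ge2$, and let $n\to\infty$.

In the HTT-only game, the price $m_*$ earns $m_*$, whereas prices $q\ge n$ earn at most $w_Km_*+o(1)$. So $q^T<n$, and (4) gives $R^T\ge m_*+(K-1)(1-\zeta)-o(1)$.

In the hybrid game, (12) at the price $n^KP_*$ gives $\Pi^H\ge w_Km_*$. Prices $q\le\hat q$ earn less. For $\hat q<q<n$, ST 1 takes the whole backscatter slot, and the revenue is $o(1)$. Among prices $q\ge n$, earning $w_Km_*$ requires $q/n^K\to P_*$. Thus $R^H\le g_*+r+o(1)$. Letting $\zeta\to0$ proves optimality. ∎

## Appendix D: Proof of Theorem 4

*1) Part (a):* Freeze the sensing parameters chosen at the hybrid SE, and mark the single-mode quantities of this frozen game by tildes. The hybrid SE is also an SE of the frozen game. We have $\tilde\Pi^T\le\Pi^T$ and $\tilde R^B\le R^B$. Lemma 3 gives $\Pi^T/m_*\le R^T/g_*$, so (10) yields the bound of Theorem 3(a).

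With equal efficiencies, (5) and **P1** give $\tilde R^T\le(g_*/m_*)\tilde\Pi^T\le R^T$. The upper bounds of Theorems 1 and 2 follow by monotonicity.

*2) Part (b):* For $q>0$, let $z(q)$ solve $F(z)-(z+c)F'(z)=q$. The left side is nonpositive at $0$, has a positive derivative for $z>0$, and tends to infinity. So $z(q)$ is smooth and increasing. Put
$$d(q)=\frac1{z(q)+c},\qquad s(q)=\max_{z>0}\frac{F(z)-q}{z+c},$$
so that $s'=-d$. The analogue of (3) holds with $d_k=\gamma d$ and $s_k=\gamma s$. Parts 1 and 2 of Lemma 2 therefore carry over, using the last expression in (4).

The function $\pi(q)=qd(q)$ is smooth and positive, and it vanishes at both ends. Let $\bar q$ be its smallest maximizer. Since $\pi'(\bar q)=0$, there is $\zeta>0$ such that $q_K=\bar q-\zeta/\sqrt K$ satisfies $\pi(q_K)>(1-1/K)\pi(\bar q)$ for all large $K$. Choose $\gamma$ with $K\gamma d(q_K)\le1$, and set $r=\gamma s(q_K)$.

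Prices above $q_K$ earn at most $(K-1)\gamma\pi(\bar q)$, which is less than $q_K$ earns. Hence $q^H\le q_K$ and $b=0$. It follows that
$$R^H\ge(K-1)\gamma\pi(\bar q)+K\gamma s(q_K),\qquad R^T\le K\gamma\big(\pi(\bar q)+s(\bar q)\big).$$
Therefore $R^H-R^T\ge\gamma\big(\zeta d(\bar q)\sqrt K-\pi(\bar q)\big)$, while $R^B/\gamma\to s(\bar q)$.

*3) Part (c):* Freeze the hybrid sensing choice, and let $\Pi$ be the optimal HTT-only revenue under it. Payoffs are nonnegative, so $\Pi\le\Pi^T\le R^T$. It suffices to bound each ST's active throughput by $77\Pi$.

Drop the index $k$. Setting $b=0$ cannot reduce the active throughput. With $x=\gamma/t\ge\max\{\gamma,c\}$, this throughput is $\psi=\psi_1+\psi_2$, where
$$\psi_i(x)=\frac{\gamma A_i\ln(1+\mu_iz)}x,\qquad z=x-c,\qquad (A_1,\mu_1)=(a,1),\quad (A_2,\mu_2)=(a',\eta).$$
Let $\xi_0$ maximize $\psi$ on this range. The quantity $-x\psi'(x)$ equals $t$ times the marginal throughput of active time. When it is positive, charging that marginal value and applying part 1 of Lemma 2 shows that
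$$-x\psi'(x)\le\Pi\qquad(x\ge\xi_0). \tag{13}$$
When it is nonpositive, (13) is trivial.

Put $X_i=9(c+1/\mu_i)$ and $\xi_i=\max\{\xi_0,X_i\}$, so that $\xi_1\le\xi_2$. We claim that
$$\psi_i(x)\le9\psi_i(\xi_i)\qquad(\xi_0\le x\le\xi_i). \tag{14}$$
This is trivial if $\xi_i=\xi_0$. Otherwise put $\ell=\ln(1+\mu_i(X_i-c))\ge1$. Then $(c+1/\mu_i)\ln(1+\mu_iz)\le c\ell+z\le\ell x$, which gives (14).

Next,
$$-x\psi_i'=\psi_i(1-\theta_i),\qquad \theta_i=\frac{\mu_ix}{(1+\mu_iz)\ln(1+\mu_iz)} .$$
For $x\ge X_1$, both $\theta_i$ are at most $x/z\le9/8$. For $x\ge X_i$, we also have $\theta_i\le9/(8\ln10)<1/2$.

Applying (13) at $\xi_2$ gives $\psi_2(\xi_2)\le2\Pi$. By (14), $\psi_2\le18\Pi$ on $[\xi_0,\xi_2]$. Applying (13) at $\xi_1$ gives $\frac12\psi_1(\xi_1)-\frac18\psi_2(\xi_1)\le\Pi$, so $\psi_1(\xi_1)\le6.5\Pi$. By (14) again, $\psi(\xi_0)\le(58.5+18)\Pi<77\Pi$. ∎

## References

[1] W. Wang, D. T. Hoang, D. Niyato, P. Wang and D. I. Kim, "Stackelberg game for distributed time scheduling in RF-powered backscatter cognitive radio networks," *IEEE Trans. Wireless Commun.*, vol. 17, no. 8, pp. 5606–5622, 2018. arXiv:1804.02630.

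[2] V. Liu et al., "Ambient backscatter: Wireless communication out of thin air," in *Proc. ACM SIGCOMM*, 2013.

[3] H. Ju and R. Zhang, "Throughput maximization in wireless powered communication networks," *IEEE Trans. Wireless Commun.*, vol. 13, 2014.

[4] D. T. Hoang, D. Niyato, P. Wang, D. I. Kim and Z. Han, "The tradeoff analysis in RF-powered backscatter cognitive radio networks," arXiv:1608.01789.

[5] R. Kishore, S. Gurugopinath, P. C. Sofotasios, S. Muhaidat and N. Al-Dhahir, "Opportunistic ambient backscatter communication in RF-powered cognitive radio networks," arXiv:1902.00332.

[6] N. Van Huynh et al., "Ambient backscatter communications: A contemporary survey," arXiv:1712.04804.

[7] N.-T. Nguyen et al., "Time scheduling and energy trading for heterogeneous wireless-powered and backscattering-based IoT networks," arXiv:2005.14573.

[8] L. Duan, J. Huang and B. Shou, "Investment and pricing with spectrum uncertainty: A cognitive operator's perspective," *IEEE Trans. Mobile Comput.*, vol. 10, 2011.

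[9] J. R. Gelman and S. C. Salop, "Judo economics: Capacity limitation and coupon competition," *Bell J. Econ.*, vol. 14, 1983.

[10] R. T. B. Ma and V. Misra, "The public option: A non-regulatory alternative to network neutrality," arXiv:1106.3242.

[11] T. Mekonnen, "Luck out or outpay? Competing with a public option," arXiv:2507.12779.

[12] G. A. Akerlof and J. L. Yellen, "Can small deviations from rationality make significant differences to economic equilibria?" *Amer. Econ. Rev.*, vol. 75, 1985.

[13] N. G. Mankiw, "Small menu costs and large business cycles: A macroeconomic model of monopoly," *Quart. J. Econ.*, vol. 100, 1985.

[14] D. A. Malueg and C. M. Snyder, "Bounding the relative profitability of price discrimination," *Int. J. Ind. Organ.*, vol. 24, 2006.

[15] D. Bergemann, F. Castro and G. Weintraub, "Third-degree price discrimination versus uniform pricing," arXiv:1912.05164.
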